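# How Far Can Pareto Improvements Carry a Group Toward a Truth That Nobody Expresses?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Pareto-improvement-driven (PID) opinion dynamics of Luo et al., an individual may overshoot its neighbors in the direction of the truth. A group can therefore leave the range of its initial opinions. We ask how far it can go, assuming that each update is drawn uniformly from the Pareto improvements. Suppose first that everyone starts on one side of the truth, at distance at least $D$. On a reciprocal network, the probability of consensus on the truth decays exponentially in $D$, at a rate governed by the cutwidth. On a network spectrally close to uniform averaging, it is exponentially small in the group size once $D$ exceeds the initial range by a fixed factor. On a sufficiently large directed ring, however, distance is no obstacle. If one of its $n$ members starts strictly closer to the truth than the others, the ring reaches consensus on the truth with probability at least $1-n^{25}(5/6)^n$, however far away the truth is. Finally, consider the probability of truthful consensus that a network guarantees over all opinion scales, truths and non-consensus initial states. Its supremum over networks is exactly $1/2$, and it is $0$ for every reciprocal network.

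## I. Introduction

### A. Background and motivation

Luo, Zhang, Liu, Zhu and Mei [1] model pluralistic ignorance by a group whose members all know a truth $\theta$. A member changes its expressed opinion only if this increases neither its social pressure nor its distance from $\theta$. They prove that if nobody initially expresses $\theta$, then consensus on $\theta$ fails with positive probability on every network [1, Theorem 4]. They also give a sufficient condition for this consensus to be possible [1, Theorem 5], but it never holds when everyone errs in the same direction.

That case contains a mechanism which averaging rules lack. An individual at $0$ whose neighbors are all at $1$ can move to $2$ at no extra social cost. It is then ahead of everybody, and others may overtake it in turn. Disagreement can thus carry a group to opinions that none of its members has expressed. Can a small disagreement carry a group to an arbitrarily distant truth, and if so, on which networks?

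### B. Literature review

Under weighted averaging [2] and the weighted-median rule [3], opinions stay within their initial range, so the question does not arise. Seeding the truth is studied in [1] and, for a binary game, in [4]. We are not aware of earlier bounds on the probability that an unexpressed truth emerges in the PID dynamics.

The closest work on overtaking is the rat-race model of ben-Avraham, Majumdar and Redner [5], in which all particles chase the current leader. They compute the thresholds between stasis and explosive growth for two particles, and treat larger systems through a simplified variant and simulations. In the random average process [6], [7] and the stochastic follow-the-leader system [8], particles follow a neighbor but cannot overtake it.

We borrow several standard ideas. Total disagreement is a potential in the sense of [9]. Cutwidth is a known energy barrier for Glauber and logit dynamics, where it controls convergence times [10]–[12]. Here it controls the distance traveled. The use of a growing moment to find rare large values of a random product is classical [13], as is the use of negative powers as Lyapunov functions for transience [14].

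### C. Statement of contributions

All results assume that updates are uniform over the Pareto improvements.

First, we bound the probability of truthful consensus when all opinions start on one side of the truth. Theorem 1 covers reciprocal networks, and Theorem 2 covers networks that are spectrally close to uniform averaging.

Our main result, Theorem 3, shows that a sufficiently large directed ring obeys no such bound. From any non-consensus state it finds the truth with probability at least $1/2-n^{25}(5/6)^n$. The probability is close to one if many individuals start farther from the truth than the closest one. These estimates do not depend on the opinion scale or on the position of the truth. Corollary 1 shows that no network can improve on the constant $1/2$.

The structural conditions in [1] are stated through strictly cohesive sets, that is, sets in which every member places more than half of its weight. The one-way ring and the two-way ring have the same strictly cohesive sets. Our results show that they nevertheless behave in opposite ways.

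### D. Organization

Section II fixes the model. Section III states and proves the theorems, Section IV evaluates the bounds in an example, and Section V concludes. The lemmas are proved in the appendices.

## II. Notations and Model Setup

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$, and let $W=(w_{ij})$ be row-stochastic. Write $w_i(S)=\sum_{j\in S}w_{ij}$ and $s^\pm=\max(\pm s,0)$. Opinions lie in a finite integer interval $\mathbb O$ containing the truth $\theta$. In state $x$, the social cost to $i$ of the opinion $z$ is $C^i(z;x)=\sum_jw_{ij}|z-x_j|$.

**Definition 1 (PID opinion dynamics [1]).** At each step, a uniformly chosen node $i$ draws its new opinion from
$$P_i(x)=\{z\in\mathbb O:\ C^i(z;x)\le C^i(x_i;x),\ |z-\theta|\le|x_i-\theta|\}.$$
The law of this draw is not specified in [1]. We take it to be uniform.

By convexity, $P_i(x)$ is an integer interval. If $x_i<\theta$, its left endpoint is $x_i$, and symmetrically if $x_i>\theta$. The *distance* $|x_i-\theta|$ of a node never increases. Put
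$$\Delta(x)=\min_i|x_i-\theta|,\qquad R(x)=\max_ix_i-\min_ix_i,\qquad \Delta_\infty=\lim_{t\to\infty}\Delta(x(t)).$$
We call $R$ the *range*. Let $\mathcal T$ be the event that the group reaches consensus on $\theta$.

A start is *one-sided* if all $x_i(0)<\theta$ or all $x_i(0)>\theta$. By symmetry we treat only the former case, and we write $D=\Delta(x(0))$ and $R_0=R(x(0))$.

## III. Theoretical Analysis

### A. Reciprocal networks

The first lemma says that a uniform update spends, on average, at most half of its social relief on overshooting. It is proved in Appendix A.

**Lemma 1 (Cost of overshooting).** Let $s_1\le\dots\le s_\ell$ have a nonpositive sum, and let $m$ of them be negative. Put $u_k=\sum_{j\le k}s_j^+$ and $v_k=\sum_{j\le k}s_j^-$, and let $K$ be uniform on $\{0,\dots,\ell\}$. Then $u_k\le v_k$ for all $k$, and:

1. $\mathbb E[g(u_K)\mid K\ge m]\le\frac12\big(g(0)+g(v_m)\big)$ for every convex nondecreasing $g$ on $[0,\infty)$;
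2. $\mathbb E[2u_{K\wedge j}-v_{K\wedge j}]\le0$ for every $j\ge0$.

To apply it to a one-sided start, let $r_i(t)=\max_{s\le t}x_i(s)$ and $S_y=\{j:r_j\ge y\}$. The sets $S_y$ only grow. As long as $r_i<\theta$ we have $r_i=x_i$. Once $r_i\ge\theta$ it never changes again, because the distance of $i$ cannot increase.

Suppose that a node $i$ with $r_i<\theta$ is activated, and that $P_i(x)=\{x_i,\dots,x_i+\ell\}$. Put
$$s_j=1-2w_i(S_{x_i+j}),\qquad 1\le j\le\ell. \tag{1}$$
These numbers are nondecreasing. Since $r\ge x$, we have $s_j\le C^i(x_i+j;x)-C^i(x_i+j-1;x)$, so their sum is nonpositive.

**Definition 2 (Reciprocity and cutwidth).** $W$ is *reciprocal* if $a_{ij}=\pi_iw_{ij}$ is symmetric for some positive vector $\pi$. This includes every row-normalized undirected weighted graph. Put
$$\operatorname{cut}(S)=\sum_{i\in S,\,j\notin S}a_{ij},\qquad \Phi(x)=\sum_{i<j}a_{ij}|x_i-x_j|.$$
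The *cutwidth* $\operatorname{cw}$ is the minimum, over all orderings of $\mathcal V$, of the largest cut of an initial segment.

If $\Phi(x(0))=0$, nobody ever moves. Otherwise the following bound applies.

**Theorem 1 (Reciprocal networks).** Let $W$ be reciprocal and let the start be one-sided, with $\Phi_0=\Phi(x(0))>0$. Then
$$\mathbb P(\mathcal T)\le2^{\,1-D\operatorname{cw}/\Phi_0}\le 2^{\,1-D/((n-1)R_0)}.$$
If all individuals but one start with the same opinion, then $\mathbb P(\mathcal T)\le2^{\,1-D/(2R_0)}$.

*Proof.* Rescale $\pi$ so that $\Phi_0=1$, and put $\Phi_t=\Phi(r(t))=\sum_y\operatorname{cut}(S_y)$.

*Step 1 (uphill work).* When $i$ joins $S_{x_i+j}$, the cut of that set changes by $\pi_i(s_j-w_{ii})$. These numbers satisfy the hypotheses of Lemma 1, and we define $u,v,m$ from them. A move of length $K$ changes $\Phi_t$ by $u_K-v_K\le0$. The outcome $K=m$ shows that $v_m\le\Phi_t\le1$.

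Let $\Gamma_t$ be the sum of the values $u_K$ up to time $t$. Its increments are at most $1$. On $\mathcal T$, each of the $D$ sets $S_y$ with $\theta-D<y\le\theta$ grows from $\emptyset$ to $\mathcal V$ one node at a time. Its cut must therefore reach $\operatorname{cw}$. Hence $\Gamma_\infty\ge z:=D\operatorname{cw}$ on $\mathcal T$.

*Step 2 (two supermartingales).* By Lemma 1(2), $\Gamma_t+\Phi_t$ is a supermartingale. We claim that $\Phi_t2^{\Gamma_t}$ is one too. Outcomes $K<m$ do not increase it. For $K\ge m$, apply Lemma 1(1) to $g(u)=(\Phi_t-v_m+u)2^u$. Since $2^{v_m}\le1+v_m$ and $\Phi_t\le1$,
$$g(0)+g(v_m)\le\Phi_t-v_m+\Phi_t(1+v_m)\le2\Phi_t .$$

*Step 3 (conclusion).* We may assume $z>1$. Let $\tau$ be the first time at which $\Gamma_\tau\ge z-2$. If $\tau<\infty$, then $c=z-\Gamma_\tau$ lies in $[1,2]$, and the first supermartingale gives
$$\mathbb P(\Gamma_\infty\ge z\mid\mathcal F_\tau)\le\Phi_\tau/c\le\Phi_\tau2^{1-c}=2^{1-z}\,\Phi_\tau2^{\Gamma_\tau}.$$
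The second then gives $\mathbb P(\Gamma_\infty\ge z)\le2^{1-z}$.

In an optimal ordering, every edge crosses one of the $n-1$ cuts, so $\Phi_0\le(n-1)R_0\operatorname{cw}$. Every edge at a given node crosses one of the two cuts next to that node. This gives $\Phi_0\le2R_0\operatorname{cw}$ in the last case. ∎

**Remark 1.** The base $2$ cannot be improved. Take two individuals who listen only to each other and start one unit apart, so that $\Phi_0=\operatorname{cw}$. Each move either ends in agreement or overtakes by one unit, with equal probability. Hence $\mathbb P(\mathcal T)=2^{-D}$.

### B. Well-mixed networks

One-way links alone do not remove the obstacle.

**Theorem 2 (Well-mixed networks).** Let the start be one-sided, and let $\lambda=\|W-\frac1n\mathbf 1\mathbf 1^\top\|_2$. If
$$\gamma:=\frac{D-R_0}{D+R_0}-80\lambda^{2/3}-\frac{16}n>0,$$
then $\mathbb P(\mathcal T)\le\exp(-\gamma^2n/256)$.

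*Proof.* Let $f(q)=2(1-2q)^+-(1-2q)^-$. Consider the $H=D+R_0$ levels $y$ with $\min_ix_i(0)<y\le\theta$. Whenever a node $i$ joins $S_y$ at such a level, charge $f(w_i(S_y))/n$, evaluated just before it joins. Let $X_t$ be the total charge at step $t$. By (1) and Lemma 1(2), $\mathbb E[X_t\mid\mathcal F_{t-1}]\le0$.

*Step 1 (the total charge on $\mathcal T$).* Fix a level and put $b=\lfloor\lambda^{2/3}n\rfloor+1\le n$. Split the joining nodes into at most $2n/b$ consecutive groups of size at most $b$. Let $S^-$ and $S^+$ be the set $S_y$ before and after one group joins. Put $\varepsilon_i(S)=w_i(S)-|S|/n$, so that $\|\varepsilon(S)\|_2\le\lambda\sqrt n$. For $S^-\subseteq S\subseteq S^+$,
$$|\varepsilon_i(S)|\le b/n+|\varepsilon_i(S^-)|+|\varepsilon_i(S^+)|.$$
Apply Cauchy–Schwarz within each group. The values $|\varepsilon_i(S_y)|/n$ at the joining times then sum to at most
$$b/n+4\lambda\sqrt{n/b}\le5\lambda^{2/3}+1/n.$$

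The function $f$ is decreasing and $4$-Lipschitz. A level that starts with density $q$ and is completed is therefore charged at least $\int_q^1f-20\lambda^{2/3}-4/n$. The integral equals $1/4$ for the $D$ levels with $q=0$, and is at least $-1/4$ for the others. Thus $\sum_tX_t\ge\gamma H/4$ on $\mathcal T$.

*Step 2 (concentration).* A step that joins $k\le H$ levels has $|X_t|\le2k/n$, and there are at most $nH$ joinings in all. Hence $\sum_tX_t^2\le4H^2/n$. Let $\eta=\gamma n/(32H)$, so that $|\eta X_t|\le1/2$. Since $e^{s-s^2}\le1+s$ for $s\ge-1/2$, the process $\exp(\eta\sum X_t-\eta^2\sum X_t^2)$ is a supermartingale. On $\mathcal T$ it ends at a value of at least $\exp(\gamma^2n/256)$. ∎

**Remark 2.** Theorem 2 applies to the randomly weighted directed Erdős–Rényi networks simulated in [1] when $np/\ln n\to\infty$. The unnormalized weight matrix $A$ has independent entries in $[0,1]$ with variance at most $p$. The matrix Bernstein inequality [15, Theorem 1.6] gives
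$$\mathbb P(\|A-\mathbb EA\|_2\ge s)\le2n\exp\big(-s^2/(2np+2s/3)\big).$$
With probability tending to one, all row sums are $(1+o(1))np/2$. Hence $\lambda\to0$ in probability.

### C. Emergence of the truth on the directed ring

The *directed ring* has $w_{i,i-1}=1$, with indices modulo $n$. For $x_i<\theta$,
$$P_i(x)=\{x_i,\dots,x_i+\ell\},\qquad \ell=\min\{2(x_{i-1}-x_i)^+,\ 2(\theta-x_i),\ \max\mathbb O-x_i\}. \tag{2}$$
In every non-consensus state, some node holding an extreme opinion can reduce its distance. The ring therefore reaches consensus almost surely, as also follows from [1, Theorem 3]. In particular, $\mathcal T=\{\Delta_\infty=0\}$ almost surely.

We need three lemmas, proved in Appendices B–D. The first says that no particular false consensus is likely.

**Lemma 2 (A prescribed false consensus).** Consider the directed ring. Let $d\ge1$, and suppose that $k$ nodes start at distance greater than $d$. Then $\mathbb P(\Delta_\infty=d)\le(5/6)^k$. If the start is not a consensus, then also $\mathbb P(\Delta_\infty=d)\le1/2$.

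A union bound over $d$ handles only distances up to about $(6/5)^n$. To go beyond this, we remove the truth to infinity.

**Definition 3 (Free ring).** The *free ring* has states $h\in\mathbb Z^n$. At each step, a uniformly chosen node $i$ draws a uniform *mark* $U\in[0,1)$ and moves up by $\lfloor U(2g+1)\rfloor$, where $g=(h_{i-1}-h_i)^+$. Its *lead* is the largest entry of $h$ minus the second largest, counted with multiplicity.

A mark of at least $1/2$ gives a move of at least $g$. A mark of at least $3/4$ gives a move of at least $3g/2$.

If $R(x)<\Delta(x)$, all opinions lie on one side of $\theta$. By (2), the next PID step is then a step of the free ring, up to reflection, and it stays on that side. We call such a step *free*.

**Lemma 3 (A lead doubles).** For all sufficiently large $n$, if the free ring has lead $\mu\ge1$, then with probability at least $1-n^{-100}$ its lead reaches at least $2\mu$ within $n^3$ steps.

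This is the central estimate. A lead that passes from one node to the next is multiplied by a factor roughly uniform on $[0,2]$. Products of such factors typically shrink, but their moment of order $3/2$ grows. The proof shows that the ring makes enough attempts for a rare large product to occur.

**Lemma 4 (The free ring escapes consensus).** Let $n$ be sufficiently large, and put $\alpha=n^{-7}$ and $Q=2^{n^9}$. For the free ring started with range $R$:

1. the probability of ever reaching consensus is at most $(1+R)^{-\alpha}$;
2. the expected number of steps until the range is $0$ or exceeds $Q$ is at most $n^{15}$.

**Theorem 3 (Emergence of an arbitrarily distant truth).** There is an absolute constant $n_0$ with the following property. Consider the directed ring with $n\ge n_0$, any $\mathbb O$, any $\theta\in\mathbb O$ and any non-consensus $x(0)$. Let $k$ be the number of nodes whose initial distance exceeds $\Delta(x(0))$. Then
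$$\mathbb P(\mathcal T)\ \ge\ 1-\min\{1/2,\ (5/6)^k\}-n^{25}(5/6)^n .$$
If a single node is initially closest to $\theta$, then $\mathbb P(\mathcal T)\ge1-n^{25}(5/6)^n$.

*Proof.* Call a step a *record* if it decreases $\Delta$. Call a record *early* if all preceding states have $R\le\sqrt Q$ and $\Delta>Q$. Call it *late* if it results in $\Delta\le Q$. If $\Delta_\infty\ge1$, then one of the following occurs.

- $F_1$: there is no record.
- $F_2$: the last record is early or late.
- $F_3$: $\Delta_\infty>Q$, and the range exceeds $\sqrt Q$ at some time.

We regard these as subevents of $\{\Delta_\infty\ge1\}$.

*Step 1 (reduction to counting records).* Lemma 2 gives $\mathbb P(F_1)\le\min\{1/2,(5/6)^k\}$. After a record, $n-1$ nodes are farther away than the closest one. By Lemma 2 and the Markov property,
$$\mathbb P(F_2)\le(5/6)^{n-1}\,\mathbb E[\text{number of early or late records}].$$
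Early records occur during an initial run of free steps. By Lemma 4(2), their expected number is at most $n^{15}$.

*Step 2 (late records).* Once $\Delta\le Q$, divide time into epochs. An epoch that starts with $\Delta=d\ge1$ ends when $\Delta\le0.9d$. There are at most $7n^9$ epochs. Within an epoch, call a node *near* if its distance is at most $1.1d$.

If all nodes are near and on the same side of $\theta$, all remaining steps of the epoch are free. By Lemma 4(2), they contain at most $n^{15}$ records in expectation.

Before that moment, call a step an *interruption* in two cases: a node becomes near, or a near node is activated while its predecessor is on the other side of $\theta$. The first kind occurs at most $n$ times. In the second kind, (2) shows that $\theta\in P_i(x)$. The node then at least halves its distance with probability at least $1/4$, which ends the epoch. The expected number of interruptions is therefore at most $n+4$.

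Between interruptions, the near nodes split into paths, each on one side of $\theta$. The first node of each path does not move, because its predecessor is either farther away on the same side or on the other side. The remaining nodes move by the free rule. Once the predecessor of such a node has stopped, its next activation with a mark of at least $1/2$ stops it too. Thus all near nodes stop within $2n^2$ steps in expectation.

An epoch therefore has at most $(n+5)(2n^2+1)+n^{15}\le2n^{15}$ records in expectation. Adding the early records and the record that first gives $\Delta\le Q$, we obtain
$$\mathbb P(F_2)\le15n^{24}(5/6)^{n-1}.$$

*Step 3 (rounds far from the truth).* Call a state *remote* if $\Delta>0$ and $R\le\Delta/4$. Let $s_1$ be the first time at which $R>\sqrt Q$. Let $t_j$ be the first time at or after $s_j$ at which the state is remote, and let $\Delta_j,R_j$ be the values of $\Delta,R$ at that time. Let $s_{j+1}$ be the first later time at which the state is not remote and $\Delta<3\Delta_j/4$.

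All steps from $t_j$ to $s_{j+1}$ are free. Indeed, by induction the opinions stay on one side, at distances at most $5\Delta_j/4$. A state with $\Delta\ge3\Delta_j/4$ therefore has $R<\Delta$, and so does a remote state. A free ring that never reaches consensus almost surely has unbounded opinions. Lemma 4(1) thus gives
$$\mathbb P(s_{j+1}=\infty\mid\mathcal F_{t_j})\le(1+R_j)^{-\alpha}. \tag{3}$$
A false consensus is remote. Hence on $F_3$ some $j$ has $t_j<\infty$, $\Delta_j>Q$ and $s_{j+1}=\infty$.

*Step 4 (the range at the start of a round).* If $t_1=s_1$, then $R_1>\sqrt Q$. In every other case, the state at $t_j$ is entered from a non-remote state. Condition on a non-remote state and on the activated node $i$. Call an outcome *narrow* if it has $\Delta>Q$ and $R\le\sqrt\Delta$.

Suppose that a narrow outcome is possible. Let $y$ be the opinion closest to $\theta$ among the other nodes, and let $d>Q$ be its distance. The other nodes lie within $\sqrt d$ of $y$, and so does every narrow outcome. Every opinion within $d/8$ of $y$ would make the state remote, so $|x_i-y|>d/8$. The interval $P_i(x)$ consequently contains at least $d/10$ remote outcomes and at most $3\sqrt d$ narrow ones. Every remote outcome has $4d/5\le\Delta\le d$. Under our conditioning, therefore,
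$$\mathbb P(\text{narrow})\le\mathbb E\big[30\Delta^{-1/2};\ \text{remote},\ \Delta>Q/2\big].$$

Sum this over the steps that could start a round, and apply (3) to the entries that are not narrow. Since $\Delta_{j+1}<3\Delta_j/4$,
$$\mathbb P(F_3)\le Q^{-\alpha/2}+\mathbb E\sum_{j:\ t_j<\infty,\ \Delta_j>Q/2}\big(30\Delta_j^{-1/2}+\Delta_j^{-\alpha/2}\big)=O\big(n^72^{-n^2/2}\big).$$

For large $n$ we obtain $\mathbb P(F_2)+\mathbb P(F_3)\le19n^{24}(5/6)^n$. Both assertions follow, the second with $k=n-1$. ∎

**Remark 3.** The failure probability cannot decay faster than exponentially in $n$. Let one node start one unit ahead of all the others, and short of the truth. With probability $2^{-(n-1)}$, every other node in turn copies its predecessor exactly.

### D. The best possible guarantee

Let $G(W)$ be the infimum of $\mathbb P(\mathcal T)$ over all $\mathbb O$, all $\theta\in\mathbb O$ and all non-consensus initial states. Consensus states are excluded because nobody can move from them.

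**Corollary 1 (Optimal guarantee).** Every network has $G(W)\le1/2$, and every reciprocal network has $G(W)=0$. The directed ring with $n\ge n_0$ has $G(W)\ge1/2-n^{25}(5/6)^n$. In particular, $\sup_WG(W)=1/2$.

*Proof.* Start one node at $\theta-2$ and all others at $\theta-1$. Only the first node can move. Its Pareto set is an interval that starts at $\theta-2$ and does not contain $\theta+1$. Its first move, if there is one, therefore produces consensus on $\theta-1$ with probability at least $1/2$. The other claims follow from Theorem 1 with $D\to\infty$ and from Theorem 3. ∎

## IV. Numerical Illustration

We evaluate the bounds at the size used in the simulations of [1], namely $n=100$ and $\mathbb O=\{1,\dots,30\}$. Let $\theta=30$. Start one individual at $2$ and all others at $1$, so that $D=28$.

The constant $n_0$ produced by our proof is very large. For the directed ring we therefore use Lemma 2, which gives $\mathbb P(\mathcal T)\ge1-D(5/6)^{n-1}$ for this type of start and every $n$.

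| Network | Probability of consensus on the truth |
|---|---|
| Directed ring | at least $1-5\cdot10^{-7}$ |
| Two-way ring with equal weights ($\Phi_0=\operatorname{cw}$) | at most $2^{-27}$ |
| Any reciprocal network, including the lattice in [1] | at most $2^{-13}$ |

On a longer scale with $D=10^6$, the same directed ring still succeeds with probability above $0.98$.

## V. Conclusions

Under uniform Pareto improvements, the emergence of a distant truth depends on the direction of influence. On a reciprocal network, each new opinion level uses up part of a finite stock of disagreement. A large directed ring amplifies its own disagreement, and its worst-case probability of finding the truth approaches the optimal value $1/2$.

Several questions remain open. We do not know the smallest ring with $G(W)>0$, or which other networks have this property. We also do not know whether the threshold $D\approx R_0$ in Theorem 2 is sharp.

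## Appendix A: Proof of Lemma 1

For $k\le m$ we have $u_k=0$. For $k\ge m$ we have $u_k\le u_\ell\le v_m=v_k$.

Statement 1 is trivial if $\ell=m$. Otherwise, convexity of $k\mapsto u_k$ gives $u_k\le t_kv_m$ for $k\ge m$, where $t_k=(k-m)/(\ell-m)$. Thus $g(u_k)\le(1-t_k)g(0)+t_kg(v_m)$, and the $t_k$ average to $1/2$.

Taking $g(u)=u$ gives
$$0\ge\mathbb E[2u_K-v_K]=\sum_j\mathbb P(K\ge j)(2s_j^+-s_j^-).$$
The negative terms of this sum come first, so every partial sum is nonpositive. This is Statement 2. ∎

## Appendix B: Proof of Lemma 2

Define $\varphi(j)=0$ for $j<d$, $\varphi(d)=1$, $\varphi(d+1)=2/3$, and $\varphi(j)=5/6$ for $j\ge d+2$. We show that $\prod_i\varphi(|x_i-\theta|)$ is a supermartingale. It starts at a value of at most $(5/6)^k$ and ends at $1$ on $\{\Delta_\infty=d\}$, so this proves the first bound.

For the activated node, let $k_1$, $k_0$ and $k_-$ count the points of $P_i(x)$ at distance $d+1$, at distance $d$, and closer. There are three cases.

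- If its distance is at least $d+2$, we need $k_0\le k_1+5k_-$. This holds because $P_i(x)$ is an interval: $k_0=1$ forces $k_1\ge1$, and $k_0=2$ forces $k_-\ge1$.
- If its distance is $d+1$, we need $k_0\le2k_-$. By (2), $\ell\ge1$ implies $\ell\ge2$ here, so $k_0\ge1$ forces $k_-\ge1$.
- If its distance is at most $d$, its factor cannot increase.

For the second bound, consider a step in which node $i$ completes a consensus on $y$ at distance $d$. Let $y'$ be one unit closer to $\theta$ than $y$. Its social cost is $1\le|x_i-y|$, so $y'\in P_i(x)$. The equally likely move to $y'$ would take $\Delta$ below $d$ for the first time. Summing over all such steps gives $\mathbb P(\Delta_\infty=d)\le\mathbb P(\Delta_\infty<d)$. ∎

## Appendix C: Proof of Lemma 3

Run the free ring in continuous time. Each node has a rate-one Poisson clock whose ticks carry independent marks. Let $M(t)=\max_ih_i(t)$, let $a$ be the second largest initial entry, and put $L=\lceil\ln^2n\rceil$. Throughout, $n$ is large.

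We prove that for every integer $\rho\ge1$ and every $t_*\in[0,nL^2]$, the event
$$E=\{M(t_*)\ge a+\rho,\quad M(t_*+2nL)<a+2\rho\}$$
satisfies
$$\mathbb P(E)\le e^{-L/5}. \tag{4}$$

To deduce the lemma, apply (4) with $\rho=2^j\mu$ and $t_*=2nLj$ for $0\le j<\lceil\log_2(2n^3+1)\rceil$. Except with probability at most $n^{-100}$, by time $nL^2$ the maximum has risen by at least $2n^3\mu$ and at most $n^3$ ticks have occurred. Some tick then raises the maximum by at least $2\mu$, which creates the required lead.

*Step 1 (local leads are plentiful).* Let $E_1$ be the event that every node has a tick with mark at least $1/2$ in every subinterval of $[0,2nL^2]$ of length $L$. Then $\mathbb P(E_1^c)\le4n^2Le^{-L/4}$. On $E\cap E_1$, all nodes reach $a+\rho$ by time $t_*+(n-1)L$.

Put $\delta=1/(32L)$. A *trial* is a pair $(i,t)$ with $t\in\delta\mathbb Z\cap[0,t_*+nL]$. There are at most $64n^2L^3$ trials. For each trial define
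$$b=\max\{a,h_{i+1}(t),\dots,h_{i+L}(t)\},\qquad \nu=(h_i(t)-b)^+,\qquad z=\frac{\nu}{2\rho}.$$

Fix $\lfloor n/(2L)\rfloor$ disjoint blocks of $2L$ consecutive nodes, and an integer level $y\in(a,a+\rho]$. For each block, let $\tau$ be the first time at which it contains a node at or above $y$. Let $N_y$ count the ticks of each block during its own interval $(\tau,\tau+\delta]$, summed over the blocks. The compensator of this count is at most $n\delta$, so $\mathbb Ee^{N_y}\le e^{(e-1)n\delta}$. Hence
$$\mathbb P\big(N_y\ge n/(8L)\big)\le e^{-n/(16L)}.$$
Let $E_2$ be the event that at least half of the $\rho$ levels have $N_y<n/(8L)$. By Markov's inequality, $\mathbb P(E_2^c)\le2e^{-n/(16L)}$.

Work on $E\cap E_1\cap E_2$ and take such a level. At least $n/(4L)$ blocks contain exactly one node at or above $y$ at the first grid time $t\ge\tau$. That node borders a maximal arc of at least $L$ nodes below $y$. Each such arc has at most two bordering nodes. The node $i$ just before the arc gives a trial with $b<y\le h_i(t)$. Thus at least $n/(8L)$ trials satisfy $b<y\le h_i(t)$. Summing over the levels gives
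$$\sum_{\text{trials}}z\ge\frac n{32L}.$$

*Step 2 (most of this sum is undisturbed).* Put $b'=b+L^6\nu$. Call a trial *quiet* if the nodes $i+1,\dots,i+L$ are all at most $b'$ at time $t+L^2$. Otherwise, one of these nodes increases $(h_j-a)^+$ by more than $L^6\nu$ during $(t,t+L^2]$.

On $E$, the total increase of $\sum_j(h_j-a)^+$ up to time $t_*+2nL$ is at most $2\rho n$. Each tick is counted by at most $L(L^2/\delta+1)\le33L^4$ trials. The trials that are not quiet therefore have $\sum z\le33n/L^2$. The trials with $z<n^{-2}$ have $\sum z\le64L^3$, and all trials have $z\le1$ on $E$.

The remaining trials have $\sum z\ge n/(64L)$. By Hölder's inequality, on $E\cap E_1\cap E_2$,
$$\sum_{\text{quiet},\ n^{-2}\le z\le1}z^{3/2}\ \ge\ \frac{(n/(64L))^{3/2}}{(64n^2L^3)^{1/2}}\ \ge\ \frac{\sqrt n}{L^4}. \tag{5}$$

*Step 3 (a local lead can be amplified).* Fix a trial, and condition on the past $\mathcal F_t$. Suppose that $n^{-2}\le z\le1$. Let $m=O(\ln L)$ be the least integer with $(3/2)^m\ge L^6+1$.

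The *wave launched at time $s$* is defined as follows. Put $\sigma_m=s$. For $m<j\le L$, let $\sigma_j$ be the first tick of node $i+j$ after $\sigma_{j-1}$. Let $U_j$ be its mark, and put $c_j=h_{i+j}(\sigma_j-)$. Call the wave *clear* if $\sigma_L\le s+L^2$ and $c_j\le b'$ for all $j$.

Any tick of node $i+j$ in $(s,\sigma_j)$ precedes $\sigma_{j-1}$, so it sees the predecessor before the wave arrives there. Induction on $j$ gives two facts:

- The $\sigma_j-s$ and $c_j$ depend only on the nodes $i+m+1,\dots,i+L$, through their opinions at time $s$ and their later marked ticks.
- They do not depend on the marks $U_{m+1},\dots,U_L$, which are therefore independent and uniform given all $\sigma_j$ and $c_j$.

Let $X=z^{3/2}$ if the wave launched at $t$ is clear, and $X=0$ otherwise. On $E_1$, a quiet trial has $X=z^{3/2}$.

Let $I$ be the indicator that the following three events all occur.

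- (a) The first $m$ ticks of the nodes $i+1,\dots,i+L$ after $t$ belong to $i+1,\dots,i+m$ in this order, occur by $t+1$, and have marks at least $3/4$.
- (b) The wave launched at the last of these ticks is clear.
- (c) For this wave, the sequence
$$Y_m=b'+\nu,\qquad Y_j=c_j+\big\lfloor U_j\big(2(Y_{j-1}-c_j)^++1\big)\big\rfloor$$
reaches at least $b'+2\rho$.

Under (a), node $i+m$ rises to at least $b+(3/2)^m\nu\ge Y_m$. Moves are monotone in the predecessor's opinion, so $h_{i+j}(\sigma_j)\ge Y_j$ for all $j$. Thus $I=1$ implies $M(t+L^2+1)\ge a+2\rho$, and hence $I=0$ on $E$.

Event (a) has probability at least $(4L)^{-m}/2$, and it leaves the nodes $i+m+1,\dots,i+L$ unchanged. By the strong Markov property, (b) then has the same probability as the event that the wave launched at $t$ is clear.

To bound the probability of (c), fix a clear wave and put $z_j=(Y_j-b')/(2\rho)$, so that $z_m=z$. Define $\psi(s)=(s^+)^{3/2}$ for $s<1$, and $\psi(s)=5$ for $s\ge1$. We claim that whenever $z_{j-1}<1$,
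$$\mathbb E[\psi(z_j)\mid z_{j-1}]\ge\tfrac98\,\psi(z_{j-1}). \tag{6}$$
This is trivial if $z_{j-1}\le0$. Otherwise $z_j$ is uniform on an evenly spaced set with center $z_{j-1}$ and half-width $w\ge z_{j-1}$.

If $z_{j-1}+w>2$, a mark of at least $3/4$ gives $z_j>1$. The left side of (6) is then at least $5/4$.

If $z_{j-1}+w\le2$, then $\psi(z_j)\ge(z_j^+)^{3/2}$. The average of a convex function over an evenly spaced set is at least its average over the interval that the set spans. This in turn is at least its average over any shorter concentric interval. Taking the interval $[0,2z_{j-1}]$ gives the lower bound $\frac25\,2^{3/2}z_{j-1}^{3/2}$, which proves (6).

Optional stopping at the first $j$ with $z_j\ge1$ now gives
$$z^{3/2}\le5\,\mathbb P(\text{(c)})+(8/9)^{L-m}.$$
Since $z\ge n^{-2}$, event (c) has conditional probability at least $z^{3/2}/10$. Altogether,
$$\mathbb E[I\mid\mathcal F_t]\ge\kappa\,\mathbb E[X\mid\mathcal F_t],\qquad \kappa=(4L)^{-m}/20=n^{-o(1)}. \tag{7}$$
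For trials with $z\notin[n^{-2},1]$, put $X=I=0$.

*Step 4 (some trial succeeds).* The pair $(X,I)$ depends only on the state at time $t$ and on the marked ticks in the box $\{i+1,\dots,i+L\}\times(t,t+L^2+1]$. Each box meets $O(L^4)$ others. We can therefore split the trials deterministically into at most $L^5$ classes, each with pairwise disjoint boxes.

Order one class by starting time. Before each trial, reveal all ticks up to its starting time and all ticks in the earlier boxes. Its own box is independent of this information, so (7) still holds. Since $e^{\kappa X/2}(1-I)\le1+\kappa X-I$, the running product of the factors $e^{\kappa X/2}(1-I)$ is a supermartingale.

On $E\cap E_1\cap E_2$ all the $I$ vanish, and by (5) some class has $\sum X\ge\sqrt n/L^9$. Therefore
$$\mathbb P(E)\le4n^2Le^{-L/4}+2e^{-n/(16L)}+L^5\exp\Big(-\frac{\kappa\sqrt n}{2L^9}\Big)\le e^{-L/5}.$$
This proves (4). ∎

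## Appendix D: Proof of Lemma 4

Let the current state have maximum $M$ and range $R\ge1$.

*Step 1 (the range rarely collapses).* Let $R'$ be the range after one step, and put $\zeta=(1+R')/(1+R)$. Always $\zeta\le2$. The range can fall only when a lowest node moves, say to $Z$, and then $R'\ge|Z-M|$.

Let $u\le1/4$. The event $\zeta\le u$ confines $Z$ to at most $2u(1+R)$ values. It is possible only if the node has at least $(1+R)/2$ choices. Hence $\mathbb P(\zeta\le u)\le4u$, and for small $\beta>0$,
$$\mathbb E\max\{1,\zeta^{-\beta}\}\le4^\beta/(1-\beta)\le1+3\beta. \tag{8}$$

*Step 2 (a lead can be created).* Put $f_j=M-h_j$, and walk forward along the ring from a highest node to a lowest one. Let $j$ be the last node of this walk with $f_{j-1}\le f_j/4$. Then $f_j\ge4^{-(n-2)}R$. If $j$ is activated with a mark of at least $3/4$, it rises to at least $M+f_j/8$. So with probability at least $1/(4n)$, the lead after one step is at least $4^{-n}(1+R)$.

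*Step 3 (drift).* Define a *stage* as follows. Take one step, and stop if the lead is below $4^{-n}(1+R)$. Otherwise continue until one plus the range is at least $2^{n^2}(1+R)$, or until $n^6$ steps have been taken in all. By $n^2+2n$ applications of Lemma 3, the probability of continuing and missing this goal is at most $n^{-97}$.

Let $\xi$ be the factor by which the stage multiplies $1+R$. Then $\xi\le2^{n^2+1}$, and (8) gives $\mathbb E\xi^{-2\alpha}\le(1+6\alpha)^{n^6}\le2$. Use (8) for a stage that stops at once, and Cauchy–Schwarz for one that misses its goal. This yields
$$\mathbb E\xi^{-\alpha}\le1+3\alpha-\frac{1-2^{-\alpha n^2}}{4n}+\sqrt{2n^{-97}}\le1-\alpha .$$
Thus $(1+R)^{-\alpha}$, observed at the ends of successive stages, is a supermartingale. It equals $1$ at consensus, which proves Statement 1.

By Jensen's inequality, $\mathbb E\ln\xi\ge1$. Stop at the end of the first stage that leaves the range equal to $0$ or above $Q$. By optional stopping, the expected number of stages is at most $\ln(1+Q)+(n^2+1)\ln2\le n^9$. Each stage has at most $n^6$ steps, which proves Statement 2. ∎

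## References

[1] Y. Luo, C. Zhang, Q. Liu, H. Zhu and W. Mei, "Pareto-improvement-driven opinion dynamics explaining the emergence of pluralistic ignorance," arXiv:2511.06713, 2025.

[2] M. H. DeGroot, "Reaching a consensus," *J. Amer. Statist. Assoc.*, vol. 69, 1974.

[3] W. Mei, F. Bullo, G. Chen, J. Hendrickx and F. Dörfler, "Rethinking the micro-foundation of opinion dynamics: Rich consequences of the weighted-median mechanism," arXiv:1909.06474, 2019.

[4] C. Zhao and Chelnokova, "When more honesty hurts: Robust interventions in public-private opinion networks," arXiv:2612.10514, 2026.

[5] D. ben-Avraham, S. N. Majumdar and S. Redner, "A toy model of the rat race," arXiv:physics/0702168, 2007.

[6] P. A. Ferrari and L. R. G. Fontes, "Fluctuations of a surface submitted to a random average process," *Electron. J. Probab.*, vol. 3, 1998.

[7] J. Krug and J. García, "Asymmetric particle systems on $\mathbb R$," *J. Stat. Phys.*, vol. 99, 2000.

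[8] S. Banerjee, A. Budhiraja and D. Imon, "Long time asymptotics for the stochastic follow-the-leader system," arXiv:2601.02501, 2026.

[9] D. Monderer and L. S. Shapley, "Potential games," *Games Econ. Behav.*, vol. 14, 1996.

[10] N. Berger, C. Kenyon, E. Mossel and Y. Peres, "Glauber dynamics on trees and hyperbolic graphs," *Probab. Theory Related Fields*, vol. 131, 2005.

[11] A. Montanari and A. Saberi, "Convergence to equilibrium in local interaction games and Ising models," arXiv:0812.0198, 2008.

[12] D. Ferraioli, P. W. Goldberg and C. Ventre, "Decentralized dynamics for finite opinion games," arXiv:1311.1610, 2013.

[13] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Math.*, vol. 131, 1973.

[14] M. Menshikov, S. Popov and A. Wade, *Non-homogeneous Random Walks*. Cambridge University Press, 2016.

[15] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.
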